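# How Should a Sample Budget Be Split across Bags in Distribution Regression?

Claude

*Autonomous unpublished manuscript*

## Abstract

In distribution regression, each label belongs to a probability distribution that is seen only through a bag of samples. Existing rates give every bag the same size. How many samples are needed when the sizes can be chosen? We answer this for kernels on mean embeddings with an $h$-Hölder feature map, eigenvalue decay $b>1$ and source exponent $c\in[1,2]$, in the worst case over such kernels. 1) For every list of bag sizes, we find the minimax excess risk up to one logarithm. 2) For $h<1$, excess risk $\varepsilon$ costs $\Theta(\varepsilon^{-1-1/(hc)}+\varepsilon^{-1/h-1/(bc)})$ samples in total. Sizes fixed in advance attain this with the optimal number of labels, and sequential sampling cannot improve it. For $h=1$ the same holds up to a squared logarithm. 3) Equal sizes cost polynomially more, whatever the estimator. 4) For the standard exponential kernel the cost is $\Theta(\varepsilon^{-1-2/c})$, and equal sizes again lose a polynomial factor.

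## 1 Introduction

Many prediction problems have a distribution as their input. A patient is described by a population of cells, and a district by a population of voters. The learner observes a label and a finite *bag* of samples from each distribution. The usual method embeds each bag in a Hilbert space and runs kernel ridge regression on the embeddings (Szabó et al. 2015, 2016).

Such data have two costs, the number of labelled bags and the total number of samples. The first is understood: with exactly observed distributions, $\ell$ labels give minimax excess risk $\ell^{-bc/(bc+1)}$ (Caponnetto and De Vito 2007). Szabó et al. (2016) asked for the exact trade-off created by the second stage of sampling, and gave a common bag size that suffices to keep this rate.

This leaves the total sample complexity open. What is the smallest budget with which any method reaches a given accuracy? Should some bags be much larger than others? Does it help to look at a bag before deciding to enlarge it? We give four results.

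- We find a formula for the minimax risk of an arbitrary allocation, sharp up to a logarithm (Section 4, Theorem 1). The estimator combines bags of different sizes and reads the two factors of the normal equations at different resolutions.
- We determine the optimal total budget. It has two regimes, and the lower bound covers all sequential schemes (Section 5.1, Theorem 2).
- We show that equal sizes are polynomially suboptimal in the worst case over kernels, for all $h,b,c$ (Theorem 2).
- We solve the problem for the exponential kernel, where the same separation occurs (Section 5.2, Theorem 3).

## 2 Related Work

Szabó et al. (2015) expressed their rates in the total number $B$ of samples. For large $b$ they obtained $B^{-1/5}$ at $c=1$ and $B^{-2/7}$ at $c=2$. Szabó et al. (2016) improved this, reaching risk $\varepsilon$ with $\varepsilon^{-1-1/(bc)}$ bags of size about $\varepsilon^{-(c+1)/(hc)}$. Fang, Guo and Zhou (2020) and Mücke (2021) give further guarantees with a common bag size.

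Bachoc et al. (2023) reduce the sufficient size for the Gaussian kernel, which has $h=1$. Their Theorem 3.4 contains a term $1/(\lambda N)$ in the error norm, where $N$ is the bag size and $\lambda$ the ridge. At $\lambda=\varepsilon^{1/c}$ it therefore calls for at least $\varepsilon^{-3/2-1/c-1/(bc)}$ samples in total. We need $\varepsilon^{-1-1/c}\log^2(2/\varepsilon)$ for every kernel with $h=1$. Their theory also covers optimal transport embeddings, which ours does not. Fiedler (2026) treats classification, and Kim and Kim (2026) treat semi-supervised regression. To our knowledge, none of these works optimizes over unequal sizes.

Telescoping across resolutions is the multilevel Monte Carlo method of Heinrich (2001) and Giles (2008), and we use Giles's square-root rule for group sizes. Hu, Chen and He (2021) apply that method to optimization with nested expectations. Using one noisy measurement as an instrument for another is classical (Fuller 1987). The preprint arXiv:2612.50815 studies replication budgets, including adaptive ones, for the unsupervised problem of estimating a law of scalar means.

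Our lower bounds use Assouad's method, averaged over coordinates to handle adaptivity as in Arias-Castro, Candès and Davenport (2013). They also use small sample spaces (Koller and Megiddo 1994) and moment matching (Lepski, Nemirovski and Spokoiny 1999).

## 3 Distribution regression

A *kernel pair* consists of two feature maps into separable Hilbert spaces. The inner map $\psi$ is measurable, acts on samples and satisfies $\|\psi\|\le1$. It gives a distribution $P$ the mean embedding $\mu(P)=\int\psi\,dP$. The outer map $\Phi$ acts on embeddings and satisfies

$$\|\Phi(\mu)\|\le1,\qquad \|\Phi(\mu)-\Phi(\mu')\|\le L\|\mu-\mu'\|^h, \tag{1}$$

with $h\in(0,1]$ and $L\ge1$. The outer kernel is $K(\mu,\mu')=\langle\Phi(\mu),\Phi(\mu')\rangle$. The *histogram embedding* is the inner map that sends the points of a countably infinite set to orthonormal vectors.

Let $(P,y)$ have law $\rho$. Put $X=\Phi(\mu(P))$ and $C=\mathbb E[X\otimes X]$, where $(u\otimes v)w=\langle v,w\rangle u$. For $b>1$ and $c\in[1,2]$, the class $\mathcal P(b,c)$ consists of the laws with $|y|\le1$ and

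$$\mathbb E[y\mid P]=\langle w,X\rangle,\qquad w=C^{(c-1)/2}g,\quad\|g\|\le1,\qquad\lambda_j(C)\le j^{-b}\ \text{ for all }j. \tag{2}$$

These are the usual source and capacity conditions, with their constants set to one. We write $\gamma=bc/(bc+1)$. Constants in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $h,L,b,c$.

The pairs $(P_i,y_i)$ are independent draws from $\rho$. Given $P_i$, the samples of bag $i$ are independent draws from $P_i$, independent of $y_i$. The learner knows the kernel pair and $b,c$. It may return any function $\hat f$ of the embedding, and its risk is

$$\mathbb E\big(\hat f(\mu(P))-\mathbb E[y\mid P]\big)^2,$$

averaged over the training data and a fresh $P$.

## 4 The bag allocation problem

An *allocation* is a list $\mathbf N=(N_1,\dots,N_\ell)$ of bag sizes fixed in advance, with $N_1\ge\dots\ge N_\ell\ge1$. Let $\mathcal M(\mathbf N)$ be its minimax risk over $\mathcal P(b,c)$.

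A *sequential scheme* has more freedom. At each step it either opens a new bag and sees its label, or draws a sample from a bag already open. Its choices may be randomized and may depend on everything seen so far. It has budget $(\ell,B)$ if it never opens more than $\ell$ bags or draws more than $B$ samples.

For $u\in(0,1]$ and $k\ge1$, define

$$F(u,k)=\min\Big\{u,\ \Big(\frac uk\Big)^{\gamma}\Big\}+\min\Big\{u^c,\ \Big(\frac uk\Big)^{\frac c{c+1}},\ k^{-\gamma}\Big\}, \tag{3}$$

and put

$$r(\mathbf N)=\ell^{-\gamma}+\max_{1\le k\le\ell}F(N_k^{-h},k).$$

**Theorem 1.** *For every kernel pair and every allocation,*
$$\mathcal M(\mathbf N)\lesssim r(\mathbf N)\,\log\big(2+1/r(\mathbf N)\big).$$
*For every $h$ and $b$ there is a kernel pair, with the histogram embedding and $L=1$, such that $\mathcal M(\mathbf N)\gtrsim r(\mathbf N)$ for all allocations.*

We call this the *hard pair*. The lower bound comes from a statement about sequential schemes.

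**Proposition 1.** *Use the hard pair. Let $n\ge1$ be an integer and $k\ge1$ a real number. Suppose a scheme draws more than $n$ samples from at most $k$ bags. Then its worst-case risk is $\gtrsim F(n^{-h},k)$, however many bags it opens.*

*Proof of Theorem 1.* The upper bound is proved in Appendix A, and Proposition 1 in Appendix B. Applying the proposition to each pair $(N_k,k)$ and to $(1,\ell)$ gives the lower bound. ∎

The two terms of (3) describe different obstacles. In the first, a fine feature of $P$ that small bags cannot reveal is correlated with many visible features, and it distorts their estimated effects. In the second, the unknown effects belong to the fine features themselves.

### Computation of the estimator

Fix a target $\varepsilon\in(0,1]$ and put

$$\lambda=\varepsilon^{1/c},\quad D=\lambda^{-1/b},\quad p_0=\lceil(\lambda D)^{-1/h}\rceil,\quad p_1=\lceil\lambda^{-1/h}\rceil,\quad p_2=\lceil\varepsilon^{-1/h}\rceil.$$

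Then $1\le D\le1/\lambda$, $\ D/\varepsilon=\varepsilon^{-1/\gamma}$ and $1\le p_0\le p_1\le p_2$.

For a given bag, let $X(n)$ be $\Phi$ evaluated at the empirical mean embedding of its first $n$ samples. For $n\ge p_0$, define an instrument and a regressor by

$$U(n)=X(\min\{n,p_1\}),\qquad W(n)=X(\min\{n,p_2\}).$$

Set both to zero for $n<p_0$, and let $G(n)=U(n)\otimes W(n)$.

A *ladder* consists of depths $0=n_0\le n_1\le\dots\le n_J$ with $n_J\ge p_2$, and disjoint groups $I_1,\dots,I_J$ of bags. Group $I_j$ has $m_j\ge1$ bags, each with at least $n_j$ samples. Form

$$\hat A=\sum_{j=1}^J\frac1{m_j}\sum_{i\in I_j}\big(G_i(n_j)-G_i(n_{j-1})\big),\qquad
\hat v=\sum_{j=1}^J\frac1{m_j}\sum_{i\in I_j}y_i\big(U_i(n_j)-U_i(n_{j-1})\big).$$

Let $\bar\lambda=16L^2\lambda$. The estimator is $\hat f=\langle\hat w,\Phi\rangle$, where $\hat w$ lies in the unit ball and satisfies

$$\big\langle(\hat A+\bar\lambda)\hat w-\hat v,\ \hat w-w'\big\rangle\le0\quad\text{whenever }\|w'\|\le1. \tag{4}$$

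A solution exists. Compose $x\mapsto x-(\hat A+\bar\lambda)x+\hat v$ with projection onto the unit ball, and apply Brouwer's theorem in the finite-dimensional span of the observed features. Any measurable choice of solution will do. Equivalently, $(\hat A+\bar\lambda+t)\hat w=\hat v$ for some $t\ge0$ with $t(1-\|\hat w\|)=0$, which involves only kernel evaluations.

**Proposition 2.** *Define*

$$V(n)=\begin{cases}D,&n<p_0,\\ n^{-h}/\lambda,&p_0\le n<p_1,\\ D\,n^{-h},&p_1\le n<p_2,\\ 0,&n\ge p_2.\end{cases}$$

*For every ladder and every $\rho\in\mathcal P(b,c)$, the risk of $\hat f$ is*

$$\lesssim\ \varepsilon+\beta^2+\sum_{j=1}^J\frac{V(n_{j-1})}{m_j},\qquad\text{where }\ \beta^2=\mathbb E\langle w,X(p_2)-X\rangle^2. \tag{5}$$

*This also holds if $p_2$ is replaced by any integer at least $p_1$. For $p_2=\lceil\varepsilon^{-1/h}\rceil$ we have $\beta^2\le L^2\varepsilon$.*

*Proof.* See Appendix A. ∎

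The drop in $V$ at $p_1$ is the reason for using two resolutions. Errors in the regressor create bias, so the regressor must be refined up to $p_2$. The instrument only has to keep the equations well conditioned, and for this $p_1$ samples suffice. Freezing it there replaces the factor $1/\lambda$ by the effective dimension $D$.

## 5 Solution at a fixed budget

### 5.1 General Hölder kernels

Define

$$\ell^\star=\varepsilon^{-1-\frac1{bc}},\qquad B^\star=\varepsilon^{-1-\frac1{hc}}+\varepsilon^{-\frac1h-\frac1{bc}}.$$

**Theorem 2.** *The following hold for all sufficiently small $\varepsilon$.*

1. *For every kernel pair with $h<1$, some allocation with $O(\ell^\star)$ bags and $O(B^\star)$ samples has minimax risk at most $\varepsilon$. For $h=1$ this holds with $O(B^\star\log^2(2/\varepsilon))$ samples.*
2. *For the hard pair, every sequential scheme with budget $(\ell,B)$ and worst-case risk at most $\varepsilon$ has $\ell\gtrsim\ell^\star$ and $B\gtrsim B^\star$.*
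3. *For the hard pair, the smallest number of samples with which equal bags reach risk $\varepsilon$ is of order $\varepsilon^{-1-1/h-1/(bc)}$.*

*Proof.* The upper bounds are in Appendix A and the lower bounds in Appendix B. ∎

For $h<1$, one allocation thus minimizes the labels and the samples together, up to constants. The second term of $B^\star$ dominates exactly when $h<b(c-1)/(bc-1)$. The table gives the exponent of $1/\varepsilon$ in the total number of samples, ignoring logarithms.

| Design | Exponent | $h=\frac12$, $b=c=2$ | $h=1$, $b=c=2$ |
|---|---|---|---|
| Szabó et al. (2016) | $1+\frac1{bc}+\frac1h+\frac1{hc}$ | 4.25 | 2.75 |
| Best equal sizes | $1+\frac1{bc}+\frac1h$ | 3.25 | 2.25 |
| Best allocation | $\max\{1+\frac1{hc},\ \frac1h+\frac1{bc}\}$ | 2.25 | 1.5 |

If the instrument were also refined up to $p_2$, our calculation would give the exponent $1/h+1/c$. This is strictly worse whenever $h<1<c$.

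### 5.2 The exponential kernel

The hard pair is constructed for the lower bound. Unequal sizes also help for a kernel in common use, $K(\mu,\mu')=e^{-\|\mu-\mu'\|}$, which satisfies (1) with $h=1/2$ and $L=\sqrt2$.

**Theorem 3.** *Use the exponential kernel, and let $\varepsilon$ be sufficiently small.*

1. *For every inner map, some allocation with $O(\ell^\star)$ bags and $O(\varepsilon^{-1-2/c})$ samples has minimax risk at most $\varepsilon$.*
2. *For the histogram embedding, both orders are necessary for every sequential scheme.*
3. *For the histogram embedding, the smallest number of samples with which equal bags reach risk $\varepsilon$ is $\varepsilon^{-1-2/c-1/(bc)+o(1)}$.*

*Proof.* See Appendix C. ∎

Here equal sizes lose essentially a factor of the effective dimension.

## 6 Discussion

We have determined the total sample complexity of two-stage distribution regression under the standard Hölder, source and capacity assumptions. The optimal design has many small bags and progressively fewer large ones. The small bags average out label noise, and the large bags correct the bias of the small ones. This asymmetry is needed even though the bags are identically distributed.

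Two logarithmic gaps remain, one in Theorem 1 and one at $h=1$ in Theorem 2. Our lower bounds concern the hard pair and the exponential kernel. We do not claim that equal sizes are suboptimal for very smooth kernels such as the Gaussian. Misspecified models and adaptation to unknown $b,c$ are not treated.

## References

- Arias-Castro, Candès and Davenport (2013). On the fundamental limits of adaptive sensing. *IEEE Trans. Inf. Theory*.
- Bachoc, Béthune, González-Sanz and Loubes (2023). Improved learning theory for kernel distribution regression with two-stage sampling. arXiv:2308.14335.
- Caponnetto and De Vito (2007). Optimal rates for the regularized least-squares algorithm. *Found. Comput. Math.*
- Fang, Guo and Zhou (2020). Optimal learning rates for distribution regression. *J. Complexity*.
- Fiedler (2026). Statistical learning theory for distributional classification. arXiv:2601.14818.
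- Fuller (1987). *Measurement Error Models*. Wiley.
- Giles (2008). Multilevel Monte Carlo path simulation. *Oper. Res.*
- Heinrich (2001). Multilevel Monte Carlo methods. *Large-Scale Scientific Computing*.
- Hu, Chen and He (2021). On the bias-variance-cost tradeoff of stochastic optimization. *NeurIPS*.
- Kim and Kim (2026). Semi-supervised learning with noisy proxy covariates: generalization bounds and distribution regression. arXiv:2606.00512.
- Koller and Megiddo (1994). Constructing small sample spaces satisfying given constraints. *SIAM J. Discrete Math.*
- Lepski, Nemirovski and Spokoiny (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Relat. Fields*.
- Minty (1970). On the extension of Lipschitz, Lipschitz–Hölder continuous, and monotone functions. *Bull. AMS*.
- Mücke (2021). Stochastic gradient descent meets distribution regression. *AISTATS*.
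- *Replication counts for estimating a distribution of means*. arXiv:2612.50815.
- Szabó, Gretton, Póczos and Sriperumbudur (2015). Two-stage sampled learning theory on distributions. *AISTATS*.
- Szabó, Sriperumbudur, Póczos and Gretton (2016). Learning theory for distribution regression. *JMLR*.

## Appendix A. Upper bounds

### A.1 Variance of one level

Given $P$, the vectors $\xi_a=\psi(Z_a)-\mu(P)$ formed from the samples $Z_a$ are independent and centred. They satisfy $\|\xi_a\|\le2$ and $\mathbb E\|\xi_a\|^2\le1$. Expanding the powers gives

$$\mathbb E\Big\|\sum_{a\le n}\xi_a\Big\|^2\le n,\qquad\mathbb E\Big\|\sum_{a\le n}\xi_a\Big\|^4\le4n+3n(n-1)\le4n^2.$$

By (1) and Jensen's inequality,

$$\mathbb E\big[\|X(n)-X\|^2\mid P\big]\le L^2n^{-h},\qquad\mathbb E\big[\|X(n)-X\|^4\mid P\big]\le4L^4n^{-2h}. \tag{6}$$

Let $S=(C+\bar\lambda)^{-1/2}$. Then $\|S\|^2\le1/\lambda$ and

$$\mathbb E\|SX\|^2\le\sum_j\min\{1,j^{-b}/\lambda\}\lesssim D.$$

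**Lemma 1.** *For $0\le n\le n'$,*
$$\mathbb E\|S(G(n')-G(n))\|_{\rm HS}^2+\mathbb E\|S(U(n')-U(n))\|^2\lesssim V(n).$$

*Proof.* We use $\|u\otimes v\|_{\rm HS}=\|u\|\|v\|$ and $\|U\|,\|W\|\le1$.

If $n<p_0$, both terms are at most $\mathbb E\|SU(n')\|^2$. This vanishes if $n'<p_0$. Otherwise it is at most $2\mathbb E\|SX\|^2+2L^2p_0^{-h}/\lambda\lesssim D$.

If $p_0\le n<p_1$, both norms are at most
$$\lambda^{-1/2}\big(\|U(n')-U(n)\|+\|W(n')-W(n)\|\big).$$
All four vectors here use at least $n$ samples, so (6) gives the bound $O(n^{-h}/\lambda)$.

If $p_1\le n<p_2$, then $U(n')=U(n)=X(p_1)$. The second term vanishes, and the first is at most
$$2\,\mathbb E\Big[\big(\|SX\|^2+\lambda^{-1}\|X(p_1)-X\|^2\big)\,\|W(n')-W(n)\|^2\Big].$$
Condition on $P$, which fixes $X$, and apply (6) and Cauchy–Schwarz. The result is $\lesssim(D+p_1^{-h}/\lambda)\,n^{-h}\lesssim Dn^{-h}$.

If $n\ge p_2$, both differences vanish. ∎

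### A.2 Proof of Proposition 2

Write $U=X(p_1)$ and $W=X(p_2)$. The expectations telescope, so

$$A:=\mathbb E\hat A=\mathbb E[U\otimes W],\qquad v:=\mathbb E\hat v=\mathbb E[yU]=\mathbb E[\langle w,X\rangle U].$$

The last equality uses the independence of $y$ and $U$ given $P$. Put
$$\zeta=\|S(\hat A-A)\|_{\rm HS}+\|S(\hat v-v)\|.$$
The bags are independent and the groups disjoint, so Lemma 1 gives

$$\mathbb E\zeta^2\lesssim\sum_jV(n_{j-1})/m_j. \tag{7}$$

Define $|x|^2=\langle(C+\bar\lambda)x,x\rangle$. By (6), both $\mathbb E\|U-X\|^2$ and $\mathbb E\|W-X\|^2$ are at most $\bar\lambda/16$. Hence, for every vector $x$,

$$\|\langle U,x\rangle\|_{L^2}\le2|x|,\qquad\|\langle W,x\rangle\|_{L^2}\le2|x|. \tag{8}$$

With $a_1=\|C^{1/2}x\|$ and $a_2=\bar\lambda^{1/2}\|x\|$, the same bounds give

$$\langle(A+\bar\lambda)x,x\rangle\ge a_1^2-\tfrac12a_1a_2-\tfrac1{16}a_2^2+a_2^2\ge\tfrac12|x|^2. \tag{9}$$

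Let $\bar w=(C+\bar\lambda)^{-1}Cw$ and $d_0=w-\bar w$. Then $\|\bar w\|\le\|w\|\le1$ and $\bar\lambda\bar w=Cd_0$. Since $1\le c\le2$,

$$|d_0|^2\le\sup_{t\ge0}\frac{\bar\lambda^2t^{c-1}}{t+\bar\lambda}\le\bar\lambda^c\lesssim\varepsilon. \tag{10}$$

For every $x$,

$$\langle(A+\bar\lambda)\bar w-v,x\rangle=\mathbb E\Big[\langle U,x\rangle\big(\langle W-X,w\rangle-\langle W,d_0\rangle\big)\Big]+\langle Cd_0,x\rangle.$$

By (8), this is at most $(2\beta+5|d_0|)\,|x|$ in absolute value.

Put $d=\hat w-\bar w$ and decompose

$$(\hat A+\bar\lambda)\hat w-\hat v=(A+\bar\lambda)d+\big[(A+\bar\lambda)\bar w-v\big]+\big[(\hat A-A)\hat w-(\hat v-v)\big].$$

Since $\|\hat w\|\le1$, the inner product of the last bracket with $d$ is at most $\zeta|d|$ in absolute value. Taking $w'=\bar w$ in (4) and using (9),

$$\tfrac12|d|^2\le(2\beta+5|d_0|+\zeta)\,|d|.$$

The risk is $\mathbb E\|C^{1/2}(\hat w-w)\|^2\le2\mathbb E|d|^2+2|d_0|^2$, so (7) and (10) give (5). The argument used only $p_2\ge p_1$. Finally, $\beta^2\le L^2p_2^{-h}$ by (6). ∎

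### A.3 Arbitrary allocations

We prove the upper bound of Theorem 1. If $r(\mathbf N)>1$, the zero predictor suffices. Otherwise take $\varepsilon=r(\mathbf N)$. We claim that

$$V(N_k)\le k\varepsilon\quad\text{for all }k\le\ell. \tag{11}$$

Let $u=N_k^{-h}$, so that $F(u,k)\le\varepsilon$.

- If $N_k<p_1$, then $u^c>\varepsilon$. The second minimum in (3) forces $(u/k)^{c/(c+1)}\le\varepsilon$ or $k^{-\gamma}\le\varepsilon$. These say $u/\lambda\le k\varepsilon$ and $D\le k\varepsilon$, respectively. In this range $V(N_k)=\min\{D,u/\lambda\}$.
- If $p_1\le N_k<p_2$, then $u>\varepsilon$. The first minimum forces $(u/k)^\gamma\le\varepsilon$, which says $Du\le k\varepsilon$.
- If $N_k\ge p_2$, then $V(N_k)=0$.

This proves (11). Also $F(u,1)\ge u$, so $N_1\ge p_2$.

Let $J=\lfloor\log_2(1+\varepsilon^{-1/\gamma})\rfloor$. Since $\varepsilon\ge\ell^{-\gamma}$, we have $2^J-1\le\ell$. Put $k_j=2^{J-j+1}-1$ and choose

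$$I_j=\{2^{J-j},\dots,k_j\},\qquad m_j=2^{J-j},\qquad n_j=N_{k_j}.$$

This is a ladder. Its first level contributes $D/2^{J-1}\lesssim\varepsilon$ to (5). By (11), each later level contributes at most $\varepsilon k_{j-1}/m_j\le4\varepsilon$. The risk is therefore $O(J\varepsilon)$. ∎

### A.4 The optimal allocation

We prove the upper bounds of Theorem 2. It suffices to reach risk $O(\varepsilon)$ and then rescale $\varepsilon$. Let $\bar B=B^\star$ if $h<1$, and $\bar B=B^\star\log^2(2/\varepsilon)$ if $h=1$.

Take $n_j=2^{j-1}p_0$, and let $J$ be the first index with $n_J\ge p_2$. Then $J\lesssim\log(2/\varepsilon)$. Write $V_j=V(n_{j-1})$. We have $V_1=D$, and $V_j\le n_{j-1}^{-h}/\lambda\le D\,2^{-(j-2)h}$ for $j\ge2$. Hence

$$\Big(\sum_j\sqrt{V_j}\Big)^2\lesssim D=\varepsilon\ell^\star. \tag{12}$$

Levels with $n_{j-1}<p_1$ have $n_j\le2p_1$ and $n_jV_j\lesssim n_j^{1-h}/\lambda$. For $j=1$ this uses $D\le2p_0^{-h}/\lambda$. The remaining levels have $n_j\le2p_2$ and $n_jV_j\lesssim Dn_j^{1-h}$. For $h<1$ both sums are geometric, so

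$$\Big(\sum_j\sqrt{n_jV_j}\Big)^2\lesssim\frac{p_1^{1-h}}\lambda+Dp_2^{1-h}\le p_1+\varepsilon Dp_2\lesssim\varepsilon\bar B. \tag{13}$$

For $h=1$, the left side is $\lesssim J^2/\lambda\lesssim\varepsilon\bar B$.

Give a bag at level $j$ the price $q_j=1/\ell^\star+n_j/\bar B$. By (12) and (13), $\sum_j\sqrt{V_jq_j}\lesssim\sqrt\varepsilon$. Use

$$m_j=\Big\lceil\sqrt{V_j/(\varepsilon q_j)}\Big\rceil$$

bags of size $n_j$. Then

$$\sum_j\frac{V_j}{m_j}\le\sqrt\varepsilon\sum_j\sqrt{V_jq_j}\lesssim\varepsilon,\qquad
\sum_jm_jq_j\le\frac1{\sqrt\varepsilon}\sum_j\sqrt{V_jq_j}+\frac J{\ell^\star}+\frac{4p_2}{\bar B}\lesssim1.$$

The first inequality bounds the risk through (5). The second says that there are $O(\ell^\star)$ bags and $O(\bar B)$ samples.

For equal sizes, use a single level with $n_1=p_2$ and $m_1=\lceil D/\varepsilon\rceil$. ∎

## Appendix B. Lower bounds

### B.1 Two lemmas

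For $\tau\in\{\pm1\}^m$, let $\tau^t$ be $\tau$ with coordinate $t$ flipped. Given a scheme and laws $\rho_\tau$, let $T_\tau$ be the law of the scheme's transcript under $\rho_\tau$.

**Lemma 2.** *Suppose the law of $P$ under every $\rho_\tau$ is at least $\nu/2$, for a fixed measure $\nu$. Let $E_1,\dots,E_m$ be disjoint sets with $\nu(E_t)=\omega/m$. Suppose that on $E_t$ the regression function depends on $\tau$ only through $\tau_t$, and that its two versions differ by $2\theta$ in absolute value everywhere on $E_t$. If*
$$\frac1m\sum_t{\rm KL}(T_\tau\|T_{\tau^t})\le\frac12\quad\text{for all }\tau,$$
*then the risk under some $\rho_\tau$ is at least $\omega\theta^2/8$.*

*Proof.* Let $\hat\tau_t$ index the version closer to $\hat f$ in $L^2(\nu|_{E_t})$. By the triangle inequality, each wrong coordinate adds at least $\omega\theta^2/(2m)$ to the loss. By the Pinsker and Jensen inequalities, the total variation distance between $T_\tau$ and $T_{\tau^t}$ is at most $1/2$ on average over $\tau$ and $t$. The average probability of a wrong coordinate is therefore at least $1/4$. ∎

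We will also use that the divergence between two laws on two points, with probabilities bounded below by a constant, is at most a constant times the squared difference of the probabilities.

**Lemma 3.** *Let $M=20n$. There are laws $Q_+,Q_-$ on $\{0,1\}^M$ under which any $n$ coordinates are jointly uniform, and whose supports are at Hamming distance greater than $n$.*

*Proof.* Let $R=\sum_{j\le n}\binom Mj$. Uniformity of every $n$ coordinates amounts to the vanishing of $R-1$ Fourier coefficients. By Carathéodory's theorem, some such law $Q_+$ has at most $R$ support points.

The binary entropy of $1/20$ is below $1/3$, so $R^3<2^M$. Hence some $z$ is not of the form $x+x'+e$ modulo two, with $x,x'$ in the support and $e$ of weight at most $n$. Let $Q_-$ be the translate of $Q_+$ by $z$. ∎

### B.2 The hard pair

A *block* consists of a type, I or II, and positive integers $n,m$. Each block has its own *tags* $(t,s)\in\{1,\dots,m\}\times\{\pm1\}$. The sample space is the disjoint union of all tags and $\mathbb N\times\{0,1\}$, with the histogram embedding.

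In a given block, take $M$ and $Q_\pm$ from Lemma 3. For a tag $(t,s)$, a sign $\sigma$ and a word $x$ in the support of $Q_\sigma$, define

$$P_{t,s,x}=\tfrac12\,\delta_{(t,s)}+\frac1{2M}\sum_{i=1}^M\delta_{(i,x_i)}.$$

Any $n$ samples inspect at most $n$ coordinates of $x$, chosen independently of $x$. So when $x\sim Q_\sigma$, their joint law does not depend on $\sigma$.

Let $e_0,e_1,\dots$ be orthonormal and let $\kappa=2^{-b}/60$. At the embedding of $P_{t,s,x}$, set

$$\Phi=\begin{cases}\kappa\big[(1+n^{-h/2}\sigma)\,e_0+m^{(1-b)/2}s\,e_t\big]&\text{in type I},\\ \kappa\,n^{-h/2}\sigma\,e_t&\text{in type II}.\end{cases}$$

These values have norm at most $3\kappa$. They satisfy (1) with $L=1$, as the following three cases show.

- With different tags, in the same block or not, the embeddings are at distance at least $2^{-1/2}$. The features differ by at most $6\kappa$.
- With the same tag and opposite $\sigma$, the squared distance is at least $n/(2M^2)=1/(800n)$. The features differ by $2\kappa n^{-h/2}\le(800n)^{-h/2}$.
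- With the same tag and the same $\sigma$, the features agree.

An $h$-Hölder map from a subset of a Hilbert space into a Hilbert space extends to the whole space with the same constant, for $0<h\le1$ (Minty 1970). Extend $\Phi$ in this way and project its values onto the unit ball. This defines the hard pair.

### B.3 Information in a sequential scheme

Each family below lives in one block. The tag $(t,s)$ is uniform, $\sigma$ is drawn given the tag, and $x\sim Q_\sigma$. The label is $\pm1$, with a mean depending only on $(t,s,\sigma)$. Each family has two further properties.

- (a) The law of $(t,s,y)$ does not depend on $\tau$.
- (b) The law of $\sigma$ given $(t,s,y)$ depends on $\tau$ only through $\tau_t$. Its two versions have divergence at most $\Delta$ in either order.

Suppose at most $k$ bags receive more than $n$ samples, where $n$ is the block parameter. We claim that

$$\frac1m\sum_t{\rm KL}(T_\tau\|T_{\tau^t})\le\frac{k\Delta}m. \tag{14}$$

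To see this, enlarge the transcript without changing the scheme's decisions. When a bag is opened, reveal $(t,s,y)$ and its first $n$ samples. When its sample $n+1$ is requested, first reveal $\sigma$ and then $x$. This can only increase the divergence.

Given the tag, the first $n$ samples are independent of $(\sigma,y)$, and their law does not depend on $\tau$. By (a), opening a bag therefore contributes nothing to the chain rule for divergence. When $\sigma$ is revealed, its conditional law is the one in (b). After that, the conditional laws of $x$ and of later samples do not depend on $\tau$.

Thus ${\rm KL}(T_\tau\|T_{\tau^t})\le\Delta\,\mathbb E_\tau K_t$, where $K_t$ counts the bags with tag index $t$ that receive more than $n$ samples. Since $\sum_tK_t\le k$, we obtain (14).

### B.4 Proof of Proposition 1

Let $u=n^{-h}$. Below, $\eta\le1/4$ is a sufficiently small positive constant.

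**The first term of $F$.** Put

$$\varepsilon=\min\{u,(u/k)^\gamma\},\qquad m=\lceil\varepsilon^{-1/(bc)}\rceil,\qquad\pi=\sqrt{\eta\varepsilon/u}\le\tfrac12.$$

Use the type I block with parameters $n,m$. For a constant $\theta_0\le1/6$, let

$$\mathbb E_\tau[\sigma\mid t,s]=\pi s\tau_t,\qquad\mathbb E_\tau[y\mid P]=\theta_0\big(1+\sqrt u\,\sigma-\sqrt u\,\pi s\tau_t\big).$$

The regression function is bounded by $1/2$ and equals $\langle w,X\rangle$, where

$$w=\frac{\theta_0}\kappa\Big(e_0-\sqrt u\,\pi\,m^{(b-1)/2}\sum_t\tau_te_t\Big).$$

We check (2) on the span of $e_0,\dots,e_m$. Let $\Lambda={\rm diag}(1,m^{-b},\dots,m^{-b})$. The matrix $\kappa^{-2}\Lambda^{-1/2}C\Lambda^{-1/2}$ has diagonal $(1+u,1,\dots,1)$. Its only other nonzero entries are $\sqrt u\,\pi\tau_t/\sqrt m$, in positions $(0,t)$ and $(t,0)$. The off-diagonal part has norm $\sqrt u\,\pi\le1/2$, so

$$\tfrac12\kappa^2\Lambda\preceq C\preceq3\kappa^2\Lambda.$$

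The upper bound gives $\lambda_j(C)\le j^{-b}$, because $3\kappa^2\le2^{-b}$. The lower bound, with operator monotonicity of the power $c-1\in[0,1]$, gives

$$\|g\|^2=\langle w,C^{1-c}w\rangle\lesssim\theta_0^2\big(1+u\pi^2m^{bc}\big)\lesssim\theta_0^2.$$

So $\rho_\tau\in\mathcal P(b,c)$ when $\theta_0$ is a small enough constant.

Property (a) holds because $\mathbb E_\tau[y\mid t,s]=\theta_0$. Given the tag, the four probabilities of $(\sigma,y)$ are at least $1/16$, and they change by $O(\pi)$ when $\tau_t$ is flipped. So (b) holds with $\Delta\lesssim\pi^2$. Moreover,

$$k\pi^2/m\le\eta\,k\,\varepsilon^{1/\gamma}/u\le\eta.$$

Let $\nu$ be the law of $P$ when $\pi=0$. The density of the actual law with respect to $\nu$ is $1+\pi s\tau_t\sigma\ge1/2$. Let $E_t$ consist of the distributions with tag index $t$. By (14), Lemma 2 applies with $\omega=1$ and $\theta=\theta_0\sqrt u\,\pi$. The risk is at least $\theta_0^2\eta\varepsilon/8$.

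**The second term of $F$.** Now put

$$\varepsilon=\min\{u^c,(u/k)^{c/(c+1)},k^{-\gamma}\},\qquad\lambda=\varepsilon^{1/c},\qquad m=\max\{1,\lfloor k\varepsilon\rfloor\}.$$

These definitions give

$$m\ge k\varepsilon/2,\qquad\lambda m\le u,\qquad m\le\lambda^{-1/b}.$$

Let $n'=\lceil(\lambda m)^{-1/h}\rceil$. Then $n'\ge n$, so at most $k$ bags receive more than $n'$ samples. Also $\lambda m/2\le(n')^{-h}\le\lambda m$.

Use the type II block with parameters $n',m$. Let $\sigma$ be uniform and independent of the tag, and let

$$\mathbb E_\tau[y\mid P]=\theta\tau_t\sigma,\qquad\theta^2=\eta\varepsilon.$$

The operator $C$ has $m$ nonzero eigenvalues. They all equal $\lambda'=\kappa^2(n')^{-h}/m$, and $\kappa^2\lambda/2\le\lambda'\le m^{-b}$. The regression function is linear in $X$, with $\|g\|^2=\theta^2/(\lambda')^c\lesssim\eta$. So (2) holds for small $\eta$.

The label is a fair coin given the tag, and $\mathbb E_\tau[\sigma\mid t,s,y]=\theta\tau_ty$. Hence (a) and (b) hold with $\Delta\lesssim\theta^2$. Since $k\theta^2/m\le2\eta$, inequality (14) and Lemma 2 give risk at least $\eta\varepsilon/8$.

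The larger of the two bounds is $\gtrsim F(u,k)$. ∎

*Remark.* Some authors also require $\lambda_j(C)\gtrsim j^{-b}$. To meet this, add point masses at new sample points, with features of norm $\kappa$ orthogonal to each other and to all those above. Give them total probability $1/2$, weights proportional to $j^{-b}$, and label zero. Then $\lambda_j(C)\asymp j^{-b}$, and the proof changes only in its constants.

### B.5 Lower bounds in Theorem 2

Let $c_1$ be the constant in Proposition 1, and suppose $\varepsilon'=2\varepsilon/c_1\le1$. If a scheme has worst-case risk at most $\varepsilon$, then $F(n^{-h},k)<\varepsilon'$ for every $(n,k)$ to which the proposition applies.

The pair $(1,\ell)$ gives $\ell^{-\gamma}<\varepsilon'$, so $\ell\gtrsim\ell^\star$.

For any $n$, the proposition applies with $k=\max\{1,B/n\}$. We make two choices, writing $u=n^{-h}$.

- Take $n=\lfloor(\varepsilon')^{-1/h}\rfloor$. Then $u\ge\varepsilon'$, so $(u/k)^\gamma<\varepsilon'$. Thus $k>(\varepsilon')^{-1/(bc)}\ge1$, and $B=nk\gtrsim\varepsilon^{-1/h-1/(bc)}$.
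- Take $n=\lfloor(\varepsilon')^{-1/(hc)}\rfloor$. Then $u^c\ge\varepsilon'$, so $(u/k)^{c/(c+1)}<\varepsilon'$ or $k^{-\gamma}<\varepsilon'$. Either way $k>1/\varepsilon'$, and $B=nk\gtrsim\varepsilon^{-1-1/(hc)}$.

If all bags have size $N$, the pair $(N,1)$ gives $N^{-h}<\varepsilon'$. Therefore $\ell N\gtrsim\ell^\star\varepsilon^{-1/h}$. ∎

## Appendix C. The exponential kernel

### C.1 Upper bounds

Let $x=\Phi(\mu)-\Phi(\mu')$ and $d=\|\mu-\mu'\|$. Then $\|x\|^2\le2d$. The kernel is 1-Lipschitz in each argument, so

$$\|C^{1/2}x\|^2=\mathbb E\big(K(\mu(P),\mu)-K(\mu(P),\mu')\big)^2\le d^2.$$

Hölder's inequality for the spectral measure of $C$ gives

$$\langle w,x\rangle^2\le\|C^{(c-1)/2}x\|^2\le\|x\|^{2(2-c)}\,\|C^{1/2}x\|^{2(c-1)}\le2d^c.$$

Hence $\mathbb E\langle w,X(p_1)-X\rangle^2\le2p_1^{-c/2}\le2\varepsilon$, and we may take $p_2=p_1$ in Proposition 2.

The third range of $V$ is then empty, so the left side of (13) is $O(p_1)$. The construction in A.4 applies with $\bar B=p_1/\varepsilon\asymp\varepsilon^{-1-2/c}$, which proves part 1 of Theorem 3. A single level of $\lceil D/\varepsilon\rceil$ bags of size $p_1$ gives the upper bound in part 3.

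### C.2 The number of bags

If $P$ takes finitely many values, the nonzero eigenvalues of $C$ are those of $\Pi^{1/2}\Gamma\Pi^{1/2}$. Here $\Gamma$ is the Gram matrix and $\Pi$ is the diagonal matrix of probabilities. In the rest of the appendix, labels are $\pm1$.

Let $m=\lceil\ell^{1/(bc+1)}\rceil$ and $\omega=3^{-b}m^{1-b}$. Let $P$ be the point mass at $(t,s)\in\{1,\dots,m\}\times\{\pm1\}$ with probability $\omega/(2m)$, with label mean $\theta\tau_ts$. With the remaining probability, $P$ is one further point mass, with label mean zero.

We have $\Gamma=(1-a)I+a\mathbf 1\mathbf 1^\top$ with $a=e^{-\sqrt2}$. The operator $C$ has trace one and is a rank-one operator plus a positive operator of trace $\omega$. So $\lambda_1(C)\le1$ and $\lambda_2(C)\le\omega\le2^{-b}$. By interlacing, $\lambda_j(C)\le\omega/(2m)\le(3m)^{-b}$ for $3\le j\le2m+1$. The capacity condition follows.

The regression function is an eigenfunction of the kernel integral operator, with eigenvalue $(1-a)\omega/(2m)\asymp m^{-b}$. So (2) holds with $\omega\theta^2=\eta m^{-bc}$ for a small constant $\eta$, and then $\theta\le1/2$.

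Even if all $\ell$ pairs $(P_i,y_i)$ are revealed, flipping $\tau_t$ gives divergence $\lesssim\ell\omega\theta^2/m\le\eta$. Lemma 2 gives risk $\gtrsim\ell^{-\gamma}$. Thus risk $\varepsilon$ requires $\ell\gtrsim\ell^\star$.

### C.3 The number of samples

Fix an integer $q\ge1$. From now on, constants may depend on $q$. For $i=0,\dots,q$, let $P^{(i)}$ be the law on $\{\pm1\}$ with mean $x_i=(2i-q)\delta$. Give it probability $\pi_i=2^{-q}\binom qi$ and label mean $\tau\theta(-1)^i$, where $\tau=\pm1$.

The Gram matrix is $(a^{|i-j|})$, now with $a=e^{-\sqrt2\delta}$. Its smallest eigenvalue is at least the minimum of its Toeplitz symbol, which is $(1-a)/(1+a)\gtrsim\delta$. So $C$ has $q+1$ nonzero eigenvalues, all $\gtrsim\delta$. They sum to one and the largest is at least $a^q$, so the others are $O(\delta)$. Hence (2) holds for small $\delta$, with $\theta^2=\eta\delta^c$ and a small constant $\eta$.

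Choose $\delta\asymp\varepsilon^{1/c}$ so that $\theta^2=16\varepsilon$. For small $\varepsilon$ we have $\theta\le1/2$ and $q\delta\le1/2$. By Lemma 2 with $m=1$, a scheme with risk at most $\varepsilon$ must satisfy

$$\max_\tau{\rm KL}(T_\tau\|T_{-\tau})>\tfrac12. \tag{15}$$

**Sequential schemes.** Take $q=1$. Each label is a fair coin under both hypotheses. Given the label, the log-odds of $P^{(1)}$ against $P^{(0)}$ differ by $O(\theta)$ between the hypotheses. Each sample from the bag adds the same amount to both log-odds, so the posterior probabilities always differ by $O(\theta)$.

The conditional means of the next sample therefore differ by $O(\theta\delta)$, and they lie in $[-1/2,1/2]$. The chain rule bounds the divergence by $O(B\theta^2\delta^2)$. With (15), this gives $B\gtrsim\varepsilon^{-1-2/c}$. Together with C.2, this proves part 2.

**Equal sizes.** Take $q$ even, and let every bag have size $N$. Relative to the uniform law on $\{\pm1\}^{N+1}$, a labelled bag $(y,z)$ has density $H_0(z)+\tau\theta yH_1(z)$, where

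$$H_0(z)=\sum_i\pi_i\prod_{j=1}^N(1+x_iz_j),\qquad H_1(z)=\sum_i(-1)^i\pi_i\prod_{j=1}^N(1+x_iz_j).$$

We have $|H_1|\le H_0$, and $H_0\ge2^{-q}$ because $x_{q/2}=0$. Bounding the divergence by $\chi^2$, one bag contributes at most $8\theta^2\,\mathbb E[H_1^2/H_0]$, with $z$ uniform.

A difference of order $q$ annihilates polynomials of degree below $q$. So $\sum_i(-1)^i\pi_ix_i^j=0$ for $j<q$, and Parseval's identity gives

$$\mathbb EH_1^2=\sum_{j\ge q}\binom Nj\Big(\sum_i(-1)^i\pi_ix_i^j\Big)^2\le\sum_{j\ge q}\frac{(Nq^2\delta^2)^j}{j!}.$$

If $Nq^2\delta^2\le1$, the contribution of one bag is thus $\lesssim\theta^2(N\delta^2)^q$. Otherwise the same bound follows from $\mathbb E[H_1^2/H_0]\le\mathbb EH_0=1$.

By (15), $\ell\varepsilon(N\delta^2)^q\gtrsim1$. By C.2, $\ell\varepsilon\gtrsim\varepsilon^{-1/(bc)}$. Therefore

$$\ell N\gtrsim\varepsilon^{-1}\delta^{-2}(\ell\varepsilon)^{1-1/q}\gtrsim\varepsilon^{-1-\frac2c-\frac{1-1/q}{bc}}.$$

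This holds for every even $q$, which proves the lower bound in part 3. ∎
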